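\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\setcitestyle{authoryear,round,semicolon,aysep={}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\smallskip\noindent\textit{Proof.}\ }{\hfill$\square$\par\smallskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\dM}{\dot{\boldsymbol{M}}}
\newcommand{\dm}{\dot{\boldsymbol{m}}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\PX}{P_{\boldsymbol{X}}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\XX}{\hat{\mathsf{X}}^2}

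\begin{document}

\title{\bf Minimax Regression Model Checks\\ With a Fixed Number of Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much power a regression specification test loses by grouping the data into a few cells, when the errors have bounded unconditional variance but arbitrary heteroskedasticity and shape. The null is a smooth, identified model with $p$ parameters, and the $k$ covariates have a density on the unit cube that is bounded above and away from zero. Against a Sobolev ball of integer order $s$, we show that the minimax separation rate in $L^1$ is exactly $(n\log^3n)^{-s/(2s+k)}$. This is polynomially slower than the classical testing rate, and only a logarithmic factor faster than the rate for estimating the regression function. The rate is attained, without knowledge of $s$, by a Pearson statistic with a fixed number of cells and chi-square critical values. The cells are learned from a separate part of the sample, with auxiliary randomization. We also consider a given local departure from a model with an intercept. If its least-absolute-deviation residual is almost surely nonzero, a Pearson test with $p+1$ cells has the greatest worst-case asymptotic power of all tests.
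\end{abstract}

\section{Introduction}

A regression model restricts a conditional mean and leaves the rest of the error distribution free. A test of such a model should therefore assume little about the errors. \citet{DR} propose a Pearson statistic that needs only a finite variance. It compares observed and fitted moments in a fixed number of cells and, following \citet{Pollard}, the cells may depend on the data. They show that power depends strongly on the partition. This leaves two questions: which partition should be used, and how far does the best partition fall short of the best test?

The existing optimality theory suggests that the loss is large. With $n$ observations, $k$ covariates and alternatives of smoothness $s$, the smallest detectable distance from the null in Gaussian noise is of order $n^{-2s/(4s+k)}$, in $L^1$ as well as in $L^2$ \citep{Ingster}. This is much smaller than the estimation rate $n^{-s/(2s+k)}$ of \citet{Stone}. \citet{GL02,GL05} and \citet{HS} carry the result over to heteroskedastic regression, for $s$ not too small, using statistics that combine a growing number of local averages. Not knowing $s$ costs an iterated logarithm \citep{Spokoiny}. These results bound the conditional variance and higher conditional moments of the errors. They do not say what is possible under the assumptions for which the Pearson test was designed.

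Several other lines of work are related. \citet{ZDY} learn a partition on one subsample and compute a Pearson statistic on another, for binary responses. \citet{GHP} show that tests based on one learned set are optimal, or nearly so, for several classes of distributions. \citet{CMS} obtain testing rates for Gaussian noise with known unequal variances. \citet{LN} observe that a bound on the unconditional variance does not preserve the usual $L^2$ estimation rates, because the noise can concentrate where two regression functions differ. Testing is also known to become almost as hard as estimation when the null is enlarged to a sufficiently wide neighborhood \citep{CJKL,Kania}. Our null is exact, and the difficulty comes from the unknown error distribution.

This paper proves three results. First, for a given local departure, a Pearson test with $p+1$ cells is asymptotically maximin among all tests. Its noncentrality is determined by the $L^1$ distance from the departure to the parameter directions. Second, over a Sobolev ball no valid test detects all alternatives at an $L^1$ distance of smaller order than
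\begin{equation}\label{eq:rate}
\rho_n=(n\log^3n)^{-s/(2s+k)}.
\end{equation}
Third, a Pearson test with a fixed number of learned cells detects all alternatives in the ball whose distance exceeds a constant multiple of $\rho_n$. Two cells suffice when the null is a constant. The results assume a smooth identified null, integer $s$, and a covariate density bounded above and away from zero. The first also needs an intercept and a nondegeneracy condition, and the third uses sample splitting and randomization.

Section~\ref{sec:test} gives the statistic and the assumptions. Section~\ref{sec:local} treats a given departure, Section~\ref{sec:lower} states the lower bound, and Section~\ref{sec:choice} constructs the partition that attains it. The proofs are collected in Appendix~A.

\section{The Test Statistic and the Model}\label{sec:test}

We observe $n$ independent copies of $(Y,\bX)$, where $\bX$ has law $\PX$ on $[0,1]^k$. Put $m(\bx)=\E(Y\mid\bX=\bx)$ and $\varepsilon=Y-m(\bX)$. The null hypothesis is that $m=m_{\bth}$ for some $\bth\in\Theta\subset\mathbb R^p$. Write $U_{\bth}=Y-m_{\bth}(\bX)$. For a partition $\bgam=(\gamma_1,\ldots,\gamma_L)$, let $\mathbf 1_{\bgam}$ be the vector of cell indicators and let $\bM_{\bth}(\bgam)=\E[m_{\bth}(\bX)\mathbf 1_{\bgam}(\bX)]$.

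Let $\hat\E$ denote the average over a sample of size $N$, and let $\tilde\bth$ be a preliminary estimator. The statistic of \citet{DR} is
\begin{equation}\label{eq:stat}
\XX(\bgam)=\min_{\bth\in\Theta}\;N\sum_{\ell=1}^L
\frac{\{\hat\E[U_{\bth}1_{\gamma_\ell}(\bX)]\}^2}{\hat\E[U_{\tilde\bth}^21_{\gamma_\ell}(\bX)]}.
\end{equation}
We set it to $+\infty$ if a denominator vanishes.

The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are those of $L^1(\PX)$ and $L^2(\PX)$, and $\|\cdot\|$ is Euclidean. For an integer $s\ge1$, the squared Sobolev norm $\|g\|_{H^s}^2$ is the sum of the squared Lebesgue $L^2$ norms of the weak derivatives of $g$ of orders $0,\ldots,s$. Fix $s$ and a radius $B$.

\begin{description}
\item[A1] ~
\begin{description}
\item[(i)] $\PX$ has a density on $[0,1]^k$ that is bounded above and away from zero;
\item[(ii)] $\Theta$ is compact and convex with nonempty interior; $m_{\bth}(\bx)$ is twice continuously differentiable in $\bth$; it and its first two derivatives in $\bth$ are uniformly bounded; and $\sup_{\bth}\|m_{\bth}\|_{H^s}<B$;
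\item[(iii)] there are a partition $\bC=(C_1,\ldots,C_{L_0})$ into finite unions of dyadic cubes and a constant $c_0>0$ such that $\|\bM_{\bth_1}(\bC)-\bM_{\bth_2}(\bC)\|\ge c_0\|\bth_1-\bth_2\|$ for all $\bth_1,\bth_2\in\Theta$.
\end{description}
\end{description}
Condition (iii) says that some fixed partition identifies the parameter, and it implies $L_0\ge p$. For a linear model with linearly independent regressors, every sufficiently fine dyadic grid satisfies it. For a constant null we can take $L_0=1$.

Let $\mathcal E$ be the set of laws of $(\varepsilon,\bX)$ such that $\bX\sim\PX$ and
\[
\E(\varepsilon\mid\bX)=0,\qquad \E(\varepsilon^2\mid\bX)>0\ \text{ a.s.},\qquad \E\varepsilon^2\le1.
\]
The bound one only fixes the unit of measurement. Let $\mathcal P$ be the set of laws of $(Y,\bX)$ with error law in $\mathcal E$ and $\|m\|_{H^s}\le B$. The null class $\mathcal P_0\subset\mathcal P$ consists of the laws with $m=m_{\bth_0}$ for an interior point $\bth_0$ of $\Theta$. The alternatives at distance at least $\rho$ are
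\[
\mathcal P_1(\rho)=\Bigl\{P\in\mathcal P:\ \inf_{\bth\in\Theta}\|m-m_{\bth}\|_1\ge\rho\Bigr\}.
\]
A test $\phi_n$ is a measurable function of the sample with values in $[0,1]$, so randomized tests are included. The level $\alpha\in(0,1)$ is fixed.

\section{Maximin Local Power}\label{sec:local}

Fix an interior point $\bth_0$. Let $\dm$ be the gradient of $m_{\bth}$ at $\bth_0$, and let $\dM(\bgam)=\E[\mathbf 1_{\bgam}(\bX)\dm(\bX)']$. Suppose that a departure $\delta\in L^2(\PX)$ is known up to its sign and a local change of the parameter:
\begin{equation}\label{eq:local}
Y=m_{\bth_0}(\bX)+n^{-1/2}\{\pm\delta(\bX)+\bt'\dm(\bX)\}+\varepsilon,\qquad \bt\in\mathbb R^p.
\end{equation}
Let $\bt^*$ minimize $\|\delta-\bt'\dm\|_1$. Define the least-absolute-deviation residual $e=\delta-\bt^{*\prime}\dm$ and its norm $d=\|e\|_1$, and put $\beta=\Pr\{\chi^2_1(d^2)>\chi^2_{1,1-\alpha}\}$.

\begin{theorem}\label{thm:local}
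Suppose that A1 holds, that the constant function lies in the span of the entries of $\dm$, and that $\PX(e=0)=0$. Then the classes $\{e>0\}$ and $\{e\le0\}$ have a refinement $\bGam^*$ into $p+1$ cells such that $\dM(\bGam^*)$ has rank $p$. Moreover:

(a) Compute \eqref{eq:stat} on the whole sample, with a consistent $\tilde\bth$ and with $\Theta$ replaced by a sufficiently small ball around $\bth_0$. Under every sequence \eqref{eq:local} with a fixed error law in $\mathcal E$,
\[
\XX(\bGam^*)\to_d\chi^2_1(d^2/\E\varepsilon^2).
\]
Under the null at $\bth_0$ the limit is $\chi^2_1$. Hence the limiting power is at least $\beta$.

(b) Let $\varepsilon\mid\bX\sim\mathcal N(0,|e(\bX)|/d)$, which is a law in $\mathcal E$. Let $\phi_n$ be any tests with $\limsup_n\E\phi_n\le\alpha$ when $m=m_{\bth_0}$. Then their average power against the two alternatives $m_{\bth_0}\pm e/\sqrt n$ is at most $\beta+o(1)$.
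\end{theorem}

Thus $\beta$ is the maximin power, and the Pearson test attains it. The sign classes are a version of the Neyman--Pearson classes of \citet{GN}. For nested guides, \citet{DR} form them from a least-squares residual. Theorem~\ref{thm:local} shows that the maximin choice uses the least-absolute-deviation residual.

The reason is simple. An instrument $g$ orthogonal to $\dm$ has noncentrality $(\E g\delta)^2/\E(\varepsilon^2g^2)$. The worst variance function concentrates where $|g|$ is largest, so it is best to make $|g|$ constant. Two-group instruments go back to \citet{Wald}, and the argument by a least favorable law is in the tradition of \citet{Huber}. \citet{ZRT} prove a different maximin property under unequal variances, for the signs of the responses.

Theorem~\ref{thm:local} also explains why we measure separation in $L^1$. A departure with a small $L^1$ distance can be hidden by the errors even when it is known, however large its $L^2$ distance may be. With $L^1$ separation, any rate slower than $n^{-1/2}$ reflects the cost of not knowing the departure.

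\section{A Lower Bound for All Tests}\label{sec:lower}

The next result applies to every test that has the correct asymptotic level at each fixed null distribution. Uniform size control is not required.

\begin{theorem}\label{thm:lower}
Suppose that A1 holds and that $\limsup_n\E_P\phi_n\le\alpha$ for each $P\in\mathcal P_0$. Then, for every positive sequence $a_n\to0$,
\[
\limsup_{n\to\infty}\ \inf_{P\in\mathcal P_1(a_n\rho_n)}\E_P\phi_n\le\alpha .
\]
This holds even if the test knows $\PX$, $s$ and $B$.
\end{theorem}

The proof divides the covariate space into small cubes and draws a response distribution at random in each. The duality between matching moments and polynomial approximation is a standard route to such priors \citep{LNS,CL,WY16}. Here the random object is a whole distribution, and the null requires its mean to be exactly zero.

The new ingredient is an inequality for polynomials in a distribution (Lemma~\ref{lem:key}). A statistic that reacts to a nonzero mean must treat responses of size $y$ and $-2y$ in almost the same way, since they can offset each other under the null. This comparison can be repeated along $y,-2y,4y,\ldots$, up to values so large that a bounded statistic cannot react to them in proportion. The total error along the chain limits the sensitivity of the statistic to the mean.

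\section{Partition Choice}\label{sec:choice}

We now construct a partition with $L=2L_0$ cells. Call a partition \emph{admissible} if it divides each cell of $\bC$ into two parts, each with at least one eighth of its volume. Fix one admissible partition as a default. Take four disjoint subsamples of size $N=\lfloor n/4\rfloor$, with averages $\hat\E_1,\ldots,\hat\E_4$, and define
\[
\Delta(\bgam,\bth)=\sum_\ell\bigl|\E[U_{\bth}1_{\gamma_\ell}(\bX)]\bigr|,\qquad
\hat\Delta_v(\bgam,\bth)=\sum_\ell\bigl|\hat\E_v[U_{\bth}1_{\gamma_\ell}(\bX)]\bigr|.
\]
The preliminary estimator $\tilde\bth$ is a measurable minimizer of $\hat\Delta_1(\bC,\bth)$.

\paragraph{The guide.}
For an integer $q\ge2$, let $w_q$ be the polynomial of degree $2q-2$ defined by
\begin{equation}\label{eq:w}
w_q(\sin^2\vartheta)=\Bigl(\frac{\sin q\vartheta}{q\sin\vartheta}\Bigr)^4.
\end{equation}
It satisfies $w_q(0)=1$ and $0\le w_q(\lambda)\le\min\{1,(q^2\lambda)^{-2}\}$ on $[0,1]$. Write $w_q(\lambda)=\sum_iw_{q,i}\lambda^i$.

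Given an integer $r\ge3$, put $T=2^r$ and $q=\lfloor r/2\rfloor+1$. For real numbers $S_0,\ldots,S_r$, let $J$ be the number of indices $i\ge1$ with $|S_i|>T$, and set
\[
h(x)=\sum_{i=0}^{r-1}\frac{2i+1}{r^2}\,x\,1\{|x|\le2^{-i}T^3\},\qquad
\hat w=\sum_{i=0}^{2q-2}w_{q,i}\binom Ji\Big/\binom ri .
\]
The guide is
\begin{equation}\label{eq:psi}
\psi(S_0,\ldots,S_r)=h(S_0)\,\hat w+\sgn(S_0)1\{|S_0|>T/4\}.
\end{equation}
If the $S_i$ are i.i.d., then $\hat w$ is unbiased for $w_q(\Pr\{|S_0|>T\})$. It removes, on average, the regions in which large values are frequent. \citet{WY19} use Chebyshev polynomials in a similar way to handle small probabilities.

The guide is bounded. If $\mathsf T_q$ is the Chebyshev polynomial, then $w_q(\lambda)=[\{1-\mathsf T_q(1-2\lambda)\}/(2q^2\lambda)]^2$. The absolute values of the coefficients of $\mathsf T_q(1-2\lambda)$ sum to $\mathsf T_q(3)\le6^q$. Hence $|\hat w|\le6^r$ and $|\psi|\le48^r+1\le64^r/2$.

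\paragraph{Candidate partitions.}
Consider each dyadic grid $Q_1,\ldots,Q_K$ with $K\le n$ that refines $\bC$, and each integer $r$ with $3\le r\le\log n$.
\begin{enumerate}
\item From the second subsample take $r+1$ consecutive blocks, whose sizes are independent Poisson variables with mean $b=N/(2r+2)$.
\item Let $S_{ji}$ be $\sqrt{K/b}$ times the sum of $U_{\tilde\bth}1_{Q_j}(\bX)$ over block $i$, and put $\psi_j=\psi(S_{j0},\ldots,S_{jr})$.
\item Independently for each cube, draw a label $\zeta_j\in\{-1,1\}$ with mean $64^{-r}\psi_j$. Split each cell of $\bC$ according to the labels of its cubes.
\end{enumerate}
Use the default if the blocks do not fit in the subsample or the result is not admissible. Among these $O(\log^2n)$ candidates and the default, let $\hat\bGam$ maximize $\hat\Delta_3(\bgam,\tilde\bth)$. Finally, compute $\XX(\hat\bGam)$ on the fourth subsample. Given $\bC$, the procedure does not use $s$, $B$, $\PX$ or the variance bound.

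\begin{theorem}\label{thm:upper}
Suppose that A1 holds.

(a) For each $P\in\mathcal P_0$, $\XX(\hat\bGam)\to_d\chi^2_{L-p}$.

(b) There is a constant $A<\infty$ such that
\[
\inf_{P\in\mathcal P_1(A\rho_n)}P\{\XX(\hat\bGam)>\chi^2_{L-p,1-\alpha}\}\longrightarrow1 .
\]
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together show that \eqref{eq:rate} is the minimax rate, including the power of the logarithm. Neither grouping nor adaptation to $s$ costs more than a constant factor.

\begin{remark}[The three logarithms]
The proof takes $r$ of order $\log n$. Spreading the truncation over $r$ levels reduces the harmful part of its bias by a factor $r^2$. The weight $\hat w$ gains another factor $r^2$, and the division into blocks loses a factor $r$. A departure spread over $K$ cubes is therefore detected when its $L^1$ norm exceeds a multiple of $\{K/(n\log^3n)\}^{1/2}$. Equating this with the approximation error $K^{-s/k}$ gives \eqref{eq:rate}.
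\end{remark}

\begin{remark}[Finite-sample level]
The rate is the same if the level must hold uniformly and for every $n$. Under the null, $\E[N\hat\Delta_4(\hat\bGam,\bth_0)^2]\le L$ by the Cauchy--Schwarz inequality and the variance bound. Rejecting when $N\min_{\bth}\hat\Delta_4(\hat\bGam,\bth)^2>L/\alpha$ therefore has level $\alpha$. By \eqref{eq:diverge} below, this test also has the power property in Theorem~\ref{thm:upper}(b).
\end{remark}

\section{Conclusions}

When only the unconditional error variance is bounded, a few well-chosen cells are enough for a minimax specification test. They give the exact maximin power against a given local departure, and the exact $L^1$ minimax rate against a Sobolev ball. In this model the polynomial advantage of testing over estimation disappears, and only a logarithmic advantage remains.

These are worst-case statements. Other tests can do better when more is known about the errors. The lower bound uses departures that may be large on a few cubes, so it does not determine the rate for H\"older balls. The guide in Section~\ref{sec:choice} is designed to establish the rate. Its constants are far from practical, and we make no claim about its power in moderate samples.

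\setcounter{section}{0}\renewcommand{\thesection}{A.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}{\large\bf APPENDIX A: PROOFS}\end{center}

The letters $c$ and $C$ denote positive constants that may change from line to line. They are universal in Lemmas~\ref{lem:markov}--\ref{lem:guide}. Elsewhere they may depend on the objects in A1, but not on $n$ or $P$. We write $\bSig_0(\bgam)=\operatorname{diag}\{\E[\varepsilon^2\mathbf 1_{\bgam}(\bX)]\}$.

\section{Proof of Theorem \ref{thm:local}}

\paragraph{Step 1: The partition.}
Since $\PX(e=0)=0$, dominated convergence shows that $\bt\mapsto\|\delta-\bt'\dm\|_1$ is differentiable at $\bt^*$. Hence $\E[\sgn(e)\dm]=\boldsymbol 0$. For the two sign classes, the two rows of $\dM$ are therefore equal. They are nonzero because the span of $\dm$ contains the constants. So $\dM$ has rank one, and each class has probability $1/2$.

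Suppose that a partition has rank less than $p$. Then some $\bt'\dm$ with $\bt\ne\boldsymbol 0$ integrates to zero over every cell. This function is not a.s. zero, because A1(iii) implies that $\dM(\bC)$ has rank $p$. Choose a cell on which it is not a.s. zero, and split that cell according to whether $\bt'\dm>0$. Both parts have positive probability, and the rank rises by one. After $p-1$ splits we obtain $\bGam^*$.

\paragraph{Step 2: Its power.}
We use Theorem~3 of \citet{DR}. Consider a fixed partition that identifies $\bth_0$, with positive cell variances and $\dM$ of rank $p$. Under a local departure $\delta_1$, that theorem gives a $\chi^2_{L-p}$ limit whose noncentrality is the squared $\bSig_0^{-1}$-distance from $\E[\delta_1\mathbf 1_{\bgam}]$ to the column space of $\dM$. Its differentiability and empirical-process conditions follow from A1(ii). Identification on a small ball follows from the rank condition.

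Let $\bc\in\{-1,1\}^{p+1}$ list the signs of $e$ on the cells of $\bGam^*$. By Step~1, $\bc$ spans the orthogonal complement of the column space. For $\delta_1=\pm\delta+\bt'\dm$ the noncentrality is thus
\[
\frac{(\bc'\E[\delta_1\mathbf 1_{\bGam^*}])^2}{\bc'\bSig_0\bc}=\frac{\{\E[\sgn(e)e]\}^2}{\E\varepsilon^2}=\frac{d^2}{\E\varepsilon^2}.
\]
For $\delta_1=0$ it is zero. This proves (a).

\paragraph{Step 3: The power bound.}
Under the law in (b), the two log likelihood ratios with respect to the null are
\[
\pm\frac{d}{\sqrt n}\sum_i\sgn\{e(\bX_i)\}\varepsilon_i-\frac d{2n}\sum_i|e(\bX_i)|.
\]
Under the null, the average $\mathcal L_n$ of the likelihood ratios therefore converges in law to $\mathcal L=\cosh(dZ)\exp(-d^2/2)$, with $Z$ standard normal. Both have mean one. Choose $x$ so that $\{\mathcal L>x\}=\{Z^2>\chi^2_{1,1-\alpha}\}$. Then
\[
\E(\phi_n\mathcal L_n)\le x\,\E\phi_n+1-\E\min(\mathcal L_n,x)\le x\alpha+\E(\mathcal L-x)_++o(1).
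\]
The right side equals $\E[\mathcal L1\{\mathcal L>x\}]+o(1)=\beta+o(1)$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lower}}

We begin with a weighted form of Markov's inequality for polynomials.

\begin{lemma}\label{lem:markov}
Let $D\ge4$, and let $g$ be a polynomial of degree at most $D$ such that $|g(a)|\le(1+D^2a)^2$ for $a\in[D^{-2},1]$. Then $|g^{(j)}(a)|\le CD^{2j}$ for $|a|\le D^{-2}$ and $j\le3$.
\end{lemma}

\begin{proof}
The polynomial $gw_D$ has degree at most $3D$ and is bounded by $4$ on $[D^{-2},1]$. A polynomial of degree $j$ bounded by one on $[-1,1]$ is bounded by $|z+\sqrt{z^2-1}|^j$ at a complex point $z$, where the branch of modulus at least one is taken \citep[chap.~4]{DL}. The increasing affine map of $[D^{-2},1]$ onto $[-1,1]$ sends the complex disc $|a|\le2D^{-2}$ to within $CD^{-2}$ of $-1$. Hence $|gw_D|\le4(1+C/D)^{3D}\le C$ on that disc.

By \eqref{eq:w}, $w_D(a)=\prod_{i=1}^{D-1}\{1-a/\sin^2(\pi i/D)\}^2$. Since $\sin(\pi i/D)\ge2\min(i,D-i)/D$, we have $|w_D|\ge\prod_{i\ge1}\{1-1/(2i^2)\}^4>0$ on the disc. So $|g|\le C$ there, and Cauchy's estimates give the result.
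\end{proof}

Let $\mathcal Z=\{0,\pm1,\pm2,\pm4,\ldots,\pm2^{2D}\}$, let $\mathcal S$ be the simplex of probability measures on $\mathcal Z$, and let $\iota_z$ be the unit mass at $z$. For $\nu\in\mathcal S$ define
\[
\mu(\nu)=\int z\,d\nu,\qquad R(\nu)=1+\int z^2\,d\nu+D^4\mu(\nu)^2 .
\]
Put $\mathcal S_0=\{\nu\in\mathcal S:\mu(\nu)=0\}$. A function $f:\mathcal Z^D\to\mathbb R$ defines $F(\nu)=\int f\,d\nu^{\otimes D}$. This is a polynomial of degree at most $D$ in $\nu$, so it is also defined for signed measures.

\begin{lemma}\label{lem:key}
There are universal constants $C_*\ge1$ and $D_0$ with the following property. Let $D\ge D_0$ and $|f|\le4^D$. If $F\ge-R$ on $\mathcal S$ and $F\le R$ on $\mathcal S_0$, then $F\le C_*R$ on $\mathcal S$.
\end{lemma}

\begin{proof}
Let $\Lambda=\max\{1,\sup_{\mathcal S}F/R\}$. This is finite, and $|F|\le\Lambda R$ on $\mathcal S$. We show that
\begin{equation}\label{eq:boot}
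\Lambda\le C(\sqrt\Lambda+\Lambda/D).
\end{equation}
For $D\ge2C$ this gives $\Lambda\le4C^2$, which proves the lemma.

\emph{(i) Derivatives along a line.} Let $\eta\in\mathcal S_0$ and $z\in\mathcal Z$ satisfy $R(\eta)\le4z^2$. Put $F_{\eta,z}(x)=F\{\eta+x(\iota_z-\eta)\}$. For $x\in[0,1]$, the value of $R$ at this measure is at most $5z^2(1+D^2x)^2$. Lemma~\ref{lem:markov} gives
\begin{equation}\label{eq:line}
|F_{\eta,z}^{(j)}(x)|\le C\Lambda z^2D^{2j},\qquad |x|\le D^{-2},\quad j\le3.
\end{equation}

\emph{(ii) Reduction to a second derivative.} Fix $\nu\in\mathcal S$, and write $\mu=\mu(\nu)$ and $R_0=R(\nu)$. If $\mu=0$ or $R_0\ge4^D$, then $F(\nu)\le R_0$. Otherwise choose $z_0\in\mathcal Z$, of sign opposite to $\mu$, with $D\sqrt{R_0}\le|z_0|<2D\sqrt{R_0}$. Put
\[
\tau=|\mu/z_0|\le D^{-3},\qquad \nu_0=(\nu+\tau\iota_{z_0})/(1+\tau).
\]
Then $\nu_0\in\mathcal S_0$, $R(\nu_0)\le2R_0$, and $\nu=\nu_0-\tau(\iota_{z_0}-\nu_0)$. The reflected measure $\nu_1=\nu_0+\tau(\iota_{z_0}-\nu_0)$ lies in $\mathcal S$, has mean $-\mu$, and satisfies $R(\nu_1)\le4R_0$.

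Let $F'[\cdot]$ and $F''[\cdot,\cdot]$ be the first two differentials of $F$ at $\nu_0$. For $z\ne0$ put
\[
u_z=(\iota_z-\nu_0)/z,\qquad H(z)=F''[u_z,u_z].
\]
Taylor's formula and \eqref{eq:line} give
\[
F(\nu)+F(\nu_1)-2F(\nu_0)\le\mu^2H(z_0)+C\Lambda z_0^2D^6\tau^3.
\]
Since $F(\nu_0)\le2R_0$ and $F(\nu_1)\ge-4R_0$, it follows that
\begin{equation}\label{eq:second}
F(\nu)\le8R_0+\mu^2H(z_0)+C\Lambda R_0/D .
\end{equation}

\emph{(iii) Comparison of neighboring scales.} Let $y$ and $-2y$ belong to $\mathcal Z$, with $|y|\ge|z_0|$. We claim that
\begin{equation}\label{eq:chain}
|H(y)-H(-2y)|\le C\sqrt\Lambda\,D^3 .
\end{equation}
Define
\[
v=\tfrac23\iota_y+\tfrac13\iota_{-2y}-\nu_0=\tfrac{2y}3(u_y-u_{-2y}),\qquad \eta_a=\nu_0+av .
\]
Let $a\in[D^{-2},1]$. Then $\eta_a\in\mathcal S_0$ and $R(\eta_a)\le2y^2D^{-2}+2ay^2\le4ay^2$. In particular $|F(\eta_a)|\le4y^2D^{-2}(1+D^2a)$, and Lemma~\ref{lem:markov} gives $|F'[v]|\le Cy^2$.

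Take $z\in\{y,-2y\}$. The measure $\eta_a$ has mass at least $a/3$ at $z$, so $\eta_a+x(\iota_z-\eta_a)\in\mathcal S$ whenever $|x|\le a/3$. For such $x$, the hypothesis $F\ge-R$ gives
\[
F_{\eta_a,z}(x)\ge-Cy^2(a+D^4x^2).
\]
Put $G_z(a)=F_{\eta_a,z}'(0)$. For $|x|\le D^{-2}$, \eqref{eq:line} gives
\[
F_{\eta_a,z}(x)\le4ay^2+xG_z(a)+C\Lambda y^2D^4x^2 .
\]
The two values $x=\pm D^{-2}\sqrt{a/\Lambda}$ satisfy $|x|\le\min(a/D,D^{-2})$. Comparing the last two displays at these values yields
\[
|G_z(a)|\le C\sqrt{\Lambda a}\,D^2y^2\le C\sqrt\Lambda\,Dy^2(1+D^2a).
\]
Now $G_z$ is a polynomial in $a$ of degree at most $D$. By Lemma~\ref{lem:markov}, $|G_z'(0)|\le C\sqrt\Lambda D^3y^2$. Direct differentiation gives $G_z'(0)=F''[v,zu_z]-F'[v]$. Therefore
\[
|F''[u_y-u_{-2y},u_z]|\le C\sqrt\Lambda\,D^3,\qquad z\in\{y,-2y\}.
\]
Since $H(y)-H(-2y)=F''[u_y-u_{-2y},u_y+u_{-2y}]$, this proves \eqref{eq:chain}.

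\emph{(iv) Summation over scales.} If $|z|=2^{2D}$, then $|H(z)|\le4D^2\max|f|/z^2\le1$. The sequence $z_0,-2z_0,4z_0,\ldots$ reaches this modulus in at most $2D$ steps. Hence \eqref{eq:chain} gives $|H(z_0)|\le C\sqrt\Lambda D^4$. Because $D^4\mu^2\le R_0$, inequality \eqref{eq:second} becomes $F(\nu)\le C(\sqrt\Lambda+\Lambda/D)R_0$. This proves \eqref{eq:boot}.
\end{proof}

Let $\nu_*=(1-D^{-2})\iota_0+D^{-2}\iota_1$, so that $\mu(\nu_*)=D^{-2}$ and $R(\nu_*)\le3$. Put $\varpi=1/(3C_*)$.

\begin{lemma}\label{lem:priors}
For $D\ge D_0$ there are probability measures $\Pi_0$ on $\mathcal S_0$ and $\Pi_1$ on $\mathcal S$ such that $\Pi_1\{\nu_*\}\ge\varpi$ and $\int R\,d\Pi_i\le4$ for $i=0,1$. Moreover, the $\ell^1$ distance between the two mixtures $\int\nu^{\otimes D}\,d\Pi_i(\nu)$ is at most $12\cdot4^{-D}$.
\end{lemma}

\begin{proof}
For probability measures $\Pi_0$ on $\mathcal S_0$ and $\Pi$ on $\mathcal S$, and for $|f|\le4^{D-1}$, consider
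\[
\Psi=\varpi F(\nu_*)+(1-\varpi)\int(F+R)\,d\Pi+\int(R-F)\,d\Pi_0 .
\]
This function is continuous and affine in $(\Pi_0,\Pi)$ and in $f$, and both range over compact convex sets. Hence the minimum over $(\Pi_0,\Pi)$ and the maximum over $f$ can be interchanged \citep{Sion}.

Fix $f$. Adding a constant to $f$ does not change $\Psi$, so we may arrange that $\min_{\mathcal S}(F+R)=0$. Since $R\ge1$ and $R(\iota_0)=1$, the shifted function satisfies $|f|\le4^D$. Put $v=\min_{\mathcal S_0}(R-F)$ and $x=\max(-v,0)$. Evaluation at $\iota_0$ shows that $v\le2$. Lemma~\ref{lem:key} applies to $F/(1+x)$ and gives $\varpi F(\nu_*)\le1+x$. Thus $\min_{\Pi_0,\Pi}\Psi\le1+x+v\le3$.

Consequently there is a pair $(\Pi_0,\Pi)$ with $\max_f\Psi\le3$. Set $\Pi_1=\varpi\iota_{\nu_*}+(1-\varpi)\Pi$. The maximum over $f$ equals $\int R\,d\Pi_0+(1-\varpi)\int R\,d\Pi$ plus $4^{D-1}$ times the $\ell^1$ distance between the mixtures. All the claims follow.
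\end{proof}

\paragraph{Step 1: A perturbation of the response.}
Fix an interior point $\bth_0$. Let $D=\lceil\log_2n\rceil$, and take a dyadic grid $Q_1,\ldots,Q_K$ with $K\asymp\rho_n^{-k/s}$. For large $n$ it refines $\bC$. Put $\pi_n=c_1DK/n$, with $c_1$ so small that $n\pi_n\PX(Q_j)\le D/12$ for all $j$. Then $\pi_n\to0$ and
\begin{equation}\label{eq:scale}
\sqrt{\pi_n}\,D^{-2}\asymp\{K/(n\log^3n)\}^{1/2}\asymp\rho_n\asymp K^{-s/k}.
\end{equation}
Rescale to $Q_j$ two fixed nonnegative smooth bumps with disjoint supports inside the open unit cube. Let $\varphi_j$ be the first minus the multiple of the second that makes $\E\varphi_j(\bX)=0$. By A1(i),
\[
|\varphi_j|\le C,\qquad \|\varphi_j\|_1\ge c/K,\qquad \|\varphi_j\|_{H^s}^2\le CK^{2s/k-1}.
\]
Put $\kappa_n=\sqrt{a_n}$. Given $\omega=(\nu_1,\ldots,\nu_K)\in\mathcal S^K$ and $\bX\in Q_j$, define
\[
\xi=\kappa_n\pi_n^{-1/2}\varphi_j(\bX)\,I\,Z,
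\]
where $I\sim\mathrm{Bernoulli}(\pi_n)$ and $Z\sim\nu_j$ are independent. The conditional mean of $\xi$ is $\delta_\omega=\kappa_n\sqrt{\pi_n}\sum_j\mu(\nu_j)\varphi_j$.

\paragraph{Step 2: The two priors.}
Let $\bar\Pi_0$ be $\Pi_0^{\otimes K}$ conditioned on the event $K^{-1}\sum_jR(\nu_j)\le1/\kappa_n$. Let $\bar\Pi_1$ be $\Pi_1^{\otimes K}$ conditioned on the same event and on $\#\{j:\nu_j=\nu_*\}\ge\varpi K/2$. By the Markov and Chebyshev inequalities, the conditioning events have probability tending to one. Under either prior, \eqref{eq:scale} gives
\begin{equation}\label{eq:budget}
\E\xi^2\le C\kappa_n,\qquad\|\delta_\omega\|_{H^s}^2\le C\kappa_n .
\end{equation}
Under $\bar\Pi_0$ we have $\delta_\omega=0$. Under $\bar\Pi_1$ we have $\|\delta_\omega\|_1\ge c\kappa_n\rho_n$.

Let $m=m_{\bth_0}+\delta_\omega$. Since $\delta_\omega$ integrates to zero over each cell of $\bC$, A1(iii) gives $c_0\|\bth-\bth_0\|\le\|m-m_{\bth}\|_1$. By A1(ii), $\|\delta_\omega\|_1\le\|m-m_{\bth}\|_1+C\|\bth-\bth_0\|$. Hence, under $\bar\Pi_1$ and for large $n$,
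\begin{equation}\label{eq:far}
\inf_{\bth}\|m-m_{\bth}\|_1\ge c\kappa_n\rho_n\ge a_n\rho_n,\qquad\|m\|_{H^s}\le B .
\end{equation}

\paragraph{Step 3: Indistinguishability.}
Draw $\omega$ from $\Pi_i^{\otimes K}$, and then draw $n$ independent copies of $(\xi,\bX)$. The covariates and the indicators $I$ have the same law for $i=0,1$. The number of observations in $Q_j$ with $I=1$ is binomial with mean at most $D/12$. It exceeds $D$ with probability at most $(D/12)^D/D!\le4^{-D}$.

Condition on the covariates and the indicators, and suppose that no count exceeds $D$. The relevant values of $Z$ are independent across cubes, and within each cube their law is a marginal of the mixture in Lemma~\ref{lem:priors}. The total variation distance between the two laws of the sample is therefore at most $CK4^{-D}\to0$. It still tends to zero when the priors are replaced by $\bar\Pi_0$ and $\bar\Pi_1$.

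\paragraph{Step 4: Fixed null distributions.}
Suppose that the infimum in the theorem exceeds $\alpha+\epsilon$ along a sequence $n_1<n_2<\cdots$, for some $\epsilon>0$. By passing to a subsequence, we may assume that the bounds on $\E\xi^2$ in \eqref{eq:budget} sum to at most $1/2$.

Draw $\omega_1,\omega_2,\ldots$ independently, with $\omega_i$ from the prior $\bar\Pi_0$ for sample size $n_i$. Let $\xi_1,\xi_2,\ldots$ be the corresponding perturbations, taken independent given $\bX$. Let $P_{\boldsymbol\omega}$ be the law of $(Y,\bX)$, where
\[
Y=m_{\bth_0}(\bX)+\xi_0+\sum_{i\ge1}\xi_i
\]
and $\xi_0\sim\mathcal N(0,1/2)$ is independent of the other variables. The series converges in $L^2$, and $P_{\boldsymbol\omega}\in\mathcal P_0$. This law does not depend on the sample size. By the reverse Fatou lemma, the prior average of $\E_{P_{\boldsymbol\omega}}\phi_{n_i}$ is at most $\alpha+o(1)$.

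Now draw the single coordinate $\omega_i$ from $\bar\Pi_1$ instead. By \eqref{eq:budget} and \eqref{eq:far}, $P_{\boldsymbol\omega}\in\mathcal P_1(a_{n_i}\rho_{n_i})$ for large $i$. So the prior average of $\E_{P_{\boldsymbol\omega}}\phi_{n_i}$ is at least $\alpha+\epsilon$. In both cases the sample of size $n_i$ is obtained from the sample of $(\xi_i,\bX)$ by the same Markov kernel. By Step~3 the two averages differ by $o(1)$, a contradiction.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:upper}}

The first lemma shows that the guide has the sign of the mean, on average and up to a small error, whatever the shape of the distribution.

\begin{lemma}\label{lem:guide}
Let $S_0,\ldots,S_r$ be i.i.d. with mean $\mu$ and variance $V<\infty$. For all $r$ larger than a universal constant,
\[
\mu\,\E\psi(S_0,\ldots,S_r)\ge r^{-2}|\mu|-Cr^{-4}(1+V).
\]
\end{lemma}

\begin{proof}
By symmetry we may take $\mu\ge0$. Write $S=S_0$, $\lambda=\Pr(|S|>T)$ and $G=\E h(S)$. The first term of \eqref{eq:psi} has mean $Gw_q(\lambda)$.

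\emph{(i) The second term.} Chebyshev's inequality gives $\mu\Pr(S<-T/4)\le V/T$. If $\mu>T/2$, it also gives $\mu\Pr(S\le T/4)\le8V/T$. Hence
\begin{equation}\label{eq:sign}
\mu\,\E[\sgn(S)1\{|S|>T/4\}]\ge\mu1\{\mu>T/2\}-9V/T .
\end{equation}

\emph{(ii) The first term.} We claim that
\begin{equation}\label{eq:harm}
\mu Gw_q(\lambda)\ge-CVr^{-4}.
\end{equation}
Since $h(x)$ lies between $0$ and $x$, we have $\mu G\ge-\mu\E\max(-S,0)\ge-V/4$. This proves \eqref{eq:harm} if $V=0$. It also does so if $\lambda\ge1/2$, because then $w_q(\lambda)\le Cr^{-4}$.

Suppose that $\lambda<1/2$. Then $\mu\le T+\sqrt{2V}$, so $S^2\le2(S-\mu)^2+4T^2+8V$. For $z\ge T^2\ge4T$ this implies $\E[S^21\{|S|>z\}]\le14V$. Put $M(z)=\E[S1\{|S|\le z\}]$ and $\bar\lambda=\lambda+1/T$. Then
\begin{equation}\label{eq:trunc}
|M(z)|\le T+\lambda z\le\bar\lambda z,\qquad|M(z)-\mu|\le14V/z,\qquad z\ge T^2.
\end{equation}
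For $V>0$ let $z_*=(V/\bar\lambda)^{1/2}$ and $\sigma=(\bar\lambda V)^{1/2}$. Let $j\in\{0,\ldots,r\}$ be the number of thresholds $2^{-i}T^3$, $0\le i<r$, that exceed $z_*$. Their weights in $h$ sum to $j^2/r^2$. Apply the second bound in \eqref{eq:trunc} to these thresholds and the first bound to the others. The error at threshold $i$ is at most $C\sigma2^{-|i-j|}$, so
\[
|G-j^2r^{-2}\mu|\le C(j+1)r^{-2}\sigma .
\]
If $j\ge1$, then $\mu G\ge r^{-2}\{(j\mu)^2-Cj\mu\sigma\}\ge-Cr^{-2}\sigma^2$. If $j=0$, then $z_*\ge T^3$, and \eqref{eq:trunc} at $z=z_*$ gives $\mu\le15\sigma$. So again $\mu G\ge-Cr^{-2}\sigma^2$. Finally, $\sigma^2w_q(\lambda)\le(q^{-2}+T^{-1})V\le Cr^{-2}V$. This proves \eqref{eq:harm}.

\emph{(iii) Conclusion.} Note that $T^{-1/2}\le Cr^{-4}$. If $\mu>T/2$, the lemma follows by adding \eqref{eq:sign} and \eqref{eq:harm}. The same holds if $\mu\le T/2$ and $V>T^{3/2}$, because then $\mu\le VT^{-1/2}$.

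In the remaining case $\mu\le T/2$ and $V\le T^{3/2}$, so $\lambda\le4T^{-1/2}$. Markov's polynomial inequality gives $|w_q'|\le2r^2$ on $[0,1]$, so $w_q(\lambda)\ge1/2$ for large $r$. By \eqref{eq:trunc}, $|G-\mu|\le14V/T^2$. Hence $\mu Gw_q(\lambda)\ge\mu^2/2-7V/T$. Add \eqref{eq:sign} and use $\mu^2/2\ge r^{-2}\mu-r^{-4}/2$.
\end{proof}

The next lemma is an $L^1$ version of an approximation argument familiar from minimax testing \citep{Ingster,GL02}.

\begin{lemma}\label{lem:grid}
If $\|g\|_{H^s}\le2B$, then for every sufficiently fine dyadic grid,
\[
\sum_{j=1}^K\bigl|\E[g(\bX)1_{Q_j}(\bX)]\bigr|\ge\tfrac12\|g\|_1-CK^{-s/k}.
\]
The required fineness does not depend on $g$.
\end{lemma}

\begin{proof}
The left side is $\|\mathsf Ag\|_1$, where $\mathsf A$ is conditional expectation given the grid. Group the cubes into larger cubes of side $MK^{-1/k}$, where $M$ is a power of two. By the Bramble--Hilbert lemma \citep[chap.~4]{BS}, there is a function $g_0$, polynomial of degree less than $s$ on each larger cube, with $\|g-g_0\|_1\le CM^sK^{-s/k}$.

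By equivalence of norms on polynomials, the gradient of $g_0$ on a larger cube is bounded by $CK^{1/k}/M$ times the average of $|g_0|$ over that cube. With A1(i), this gives $\|g_0-\mathsf Ag_0\|_1\le(C/M)\|g_0\|_1$. Fix $M$ so that $C/M\le1/2$. Since $\mathsf A$ is a contraction, $\|\mathsf Ag\|_1\ge\frac12\|g\|_1-\frac32\|g-g_0\|_1$.
\end{proof}

\paragraph{Step 1: The preliminary estimator.}
Uniformly over $P\in\mathcal P$ and over deterministic partitions with at most $L$ cells,
\begin{equation}\label{eq:unif}
\E\sup_{\bth}|\hat\Delta_v(\bgam,\bth)-\Delta(\bgam,\bth)|\le Cn^{-1/2}.
\end{equation}
For the terms $Y1_{\gamma_\ell}$ this follows from $\E Y^2\le C$. For the terms $m_{\bth}1_{\gamma_\ell}$ it is the bracketing maximal inequality for a bounded class that is Lipschitz in $\bth$ \citep[Example~19.7 and Corollary~19.35]{vdV}.

Let $\bgam$ refine $\bC$. By A1(iii), \eqref{eq:unif} and the definition of $\tilde\bth$,
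\begin{equation}\label{eq:ident}
c_0\|\bth-\tilde\bth\|\le\Delta(\bC,\bth)+\Delta(\bC,\tilde\bth)\le2\Delta(\bgam,\bth)+O_P(n^{-1/2}).
\end{equation}
The remainder does not depend on $\bgam$ or $\bth$, and it is uniform over $\mathcal P$. Since $\Delta$ is Lipschitz in $\bth$,
\begin{equation}\label{eq:profile}
\Delta(\bgam,\tilde\bth)\le C\inf_{\bth}\Delta(\bgam,\bth)+O_P(n^{-1/2}).
\end{equation}

\paragraph{Step 2: The null distribution.}
Fix $P\in\mathcal P_0$. By \eqref{eq:ident}, $\tilde\bth-\bth_0=O_P(n^{-1/2})$. The partition $\hat\bGam$ is independent of the fourth subsample. Bounds that hold uniformly over deterministic admissible partitions therefore apply to it.

The cells of admissible partitions have probabilities bounded away from zero. Since $\E(\varepsilon^2\mid\bX)>0$ a.s., the diagonal entries of $\bSig_0(\bgam)$ are bounded away from zero. The smallest singular value of $\dM(\bgam)$ is also bounded away from zero, because adding its rows in pairs gives $\dM(\bC)$. The variables $\varepsilon^21_{\gamma_\ell}(\bX)$ are dominated by $\varepsilon^2$. Hence the law of large numbers and A1(ii) show that the denominators in \eqref{eq:stat} equal the entries of $\bSig_0(\hat\bGam)$ up to $o_P(1)$.

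Put $\hat\bV_{\bth}=\sqrt N\,\hat\E_4[U_{\bth}\mathbf 1_{\hat\bGam}(\bX)]$. A minimizer $\hat\bth$ in \eqref{eq:stat} satisfies $\hat\bV_{\hat\bth}=O_P(1)$, by comparison with $\bth_0$. Then \eqref{eq:unif} and \eqref{eq:ident} give $\hat\bth-\bth_0=O_P(n^{-1/2})$. By A1(ii), uniformly over bounded $\bt$,
\[
\hat\bV_{\bth_0+\bt/\sqrt N}=\hat\bV_{\bth_0}-\dM(\hat\bGam)\bt+o_P(1).
\]
The minimizer of the resulting quadratic in $\bt$ is $O_P(1)$, and $\bth_0$ is interior. Therefore
\[
\XX(\hat\bGam)=\|\boldsymbol\Pi(\hat\bGam)\bSig_0^{-1/2}(\hat\bGam)\hat\bV_{\bth_0}\|^2+o_P(1),
\]
where $\boldsymbol\Pi$ is the orthogonal projection of rank $L-p$ that annihilates $\bSig_0^{-1/2}\dM$.

Along any deterministic sequence of admissible partitions, Lindeberg's theorem gives $\bSig_0^{-1/2}\hat\bV_{\bth_0}\to_d\mathcal N_L(\boldsymbol 0,\boldsymbol I_L)$. Every subsequence has a further subsequence along which $\boldsymbol\Pi$ converges. So the squared norm converges in law to $\chi^2_{L-p}$, uniformly over admissible partitions. This proves (a).

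\paragraph{Step 3: A good candidate.}
Let $P\in\mathcal P_1(A\rho_n)$. All the bounds below are uniform in $P$. Condition on $\tilde\bth$, and put $g=m-m_{\tilde\bth}$ and $g_j=\E[g(\bX)1_{Q_j}(\bX)]$. Then $\|g\|_{H^s}\le2B$ and $\|g\|_1\ge A\rho_n$. Consider the candidate with $K\asymp\rho_n^{-k/s}$ and $r=\lfloor c_2\log n\rfloor$, where $c_2\in(0,1)$ is chosen below. If $A$ is large, Lemma~\ref{lem:grid} gives $\sum_j|g_j|\ge\|g\|_1/4$.

The blocks fit in the subsample with probability tending to one, so we may draw them from an infinite sample. Because their sizes are Poisson, the $S_{ji}$ are then independent over both indices. They have mean $\sqrt{Kb}\,g_j$ and variance $V_j=K\E[U_{\tilde\bth}^21_{Q_j}(\bX)]$, and $\sum_jV_j\le CK$. Summing Lemma~\ref{lem:guide} over $j$ gives
\[
\sum_jg_j\E\psi_j\ge r^{-2}\Bigl\{\sum_j|g_j|-Cr^{-2}\sqrt{K/b}\Bigr\}.
\]
Here $r^{-2}\sqrt{K/b}\asymp\{K/(nr^3)\}^{1/2}\le Cc_2^{-3/2}\rho_n$. Put $W=\sum_jg_j\zeta_j$. For $A$ large enough, depending on $c_2$, we obtain
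\[
\E W\ge64^{-r}\|g\|_1/(8r^2).
\]
The labels are independent, so $\operatorname{Var}W\le\sum_jg_j^2\le C\|g\|_2^2/K$. The Gagliardo--Nirenberg inequality on the cube \citep{Nirenberg} states that
\[
\|g\|_2\le C\|g\|_{H^s}^{k/(2s+k)}\|g\|_1^{2s/(2s+k)}.
\]
It follows that
\[
\frac{\operatorname{Var}W}{(\E W)^2}\le C\,64^{2r}r^4K^{-1}\|g\|_1^{-2k/(2s+k)}\le C\,64^{2r}r^4\rho_n^{k^2/\{s(2s+k)\}}.
\]
Choose $c_2$, depending only on $s$ and $k$, so small that this bound tends to zero and that
\[
\tau_n:=64^{-r}r^{-2}\rho_n\quad\text{satisfies}\quad\sqrt n\,\tau_n/\log n\to\infty .
\]
Then $W\ge c\tau_n$ with probability tending to one. Each label takes either value with probability at least $1/4$, so the candidate is also admissible with probability tending to one. The labels are constant on its cells. Hence this candidate $\bgam$ satisfies $\Delta(\bgam,\tilde\bth)\ge W\ge c\tau_n$.

\paragraph{Step 4: Selection and power.}
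Given the first two subsamples and the randomization, each candidate satisfies $\E\{\hat\Delta_3(\bgam,\tilde\bth)-\Delta(\bgam,\tilde\bth)\}^2\le C/n$. The largest of the $O(\log^2n)$ errors is therefore $O_P(n^{-1/2}\log n)=o_P(\tau_n)$. So $\Delta(\hat\bGam,\tilde\bth)\ge c\tau_n$ with probability tending to one. By \eqref{eq:profile}, and by \eqref{eq:unif} applied to the fourth subsample,
\begin{equation}\label{eq:diverge}
N\min_{\bth}\hat\Delta_4(\hat\bGam,\bth)^2\to_P\infty\qquad\text{uniformly over }\mathcal P_1(A\rho_n).
\end{equation}
By the Cauchy--Schwarz inequality, $\XX(\hat\bGam)$ is at least this quantity divided by $\hat\E_4U_{\tilde\bth}^2$. The divisor has expectation at most $C$. This proves (b).\hfill$\blacksquare$

\end{document}
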